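\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\Cs}{\mathsf{C}_s}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}
\newcommand{\feed}{\operatorname{feed}}
\allowdisplaybreaks

\begin{document}

\title{A Dichotomy for the Secrecy Capacity of\\ 1-2-1 Networks with Deterministic Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

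\begin{abstract}
In a 1-2-1 network, a model of directional mmWave communication, each relay has one transmit beam and one receive beam, while the source and the destination have $M$ beams. The secrecy capacity against $K$ wiretapped edges has been known only for $M=1$ and for special topologies. We study arbitrary acyclic networks with unit-capacity edges, assuming that the beam schedule is fixed in advance and that only the source generates randomness. Let $H_v$ be the maximum number of vertex-disjoint source-destination paths. We classify every fixed triple $(M,K,H_v)$ of positive integers. If $M=1$, $K=1$, or $H_v\ge M+K-1$, then the secrecy capacity has an exact expression that can be evaluated in polynomial time; we derive the last two expressions. For every other triple, it is undecidable whether the capacity reaches a given rational number, and on some networks linear codes do not achieve the capacity. Two beams and two wiretaps are already enough for undecidability.
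\end{abstract}

\section{Introduction}
A millimeter wave (mmWave) link is usable only while its two endpoints point their beams at each other. The \emph{1-2-1 network} model of~\cite{ezzeldin} keeps this constraint and discards the rest of the physical layer. Beam steering helps secrecy: by moving its traffic among many paths, a source can make each edge reveal very little. The basic question, raised in~\cite{agarwal}, is how much can be sent securely over a given network of unit-capacity edges when the two terminals have $M$ beams and any $K$ edges may be wiretapped.

Agarwal, Ezzeldin, Cardone and Fragouli~\cite{agarwal} answered this question for $M=1$, and for networks in which the maximum numbers $H_e$ of edge-disjoint paths and $H_v$ of vertex-disjoint paths are equal. Milanian, Jeong and Cardone~\cite{milanian} showed that neither of the general bounds in~\cite{agarwal} need be tight. They also found the capacity of \emph{atomic} networks when $M\ge H_v$. Their results suggest that the relation between $M$ and $H_v$ governs the general problem.

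In this work we allow every acyclic topology. As in~\cite{agarwal}, the relays are deterministic, and we take the schedule to be fixed in advance. Our main result, Theorem~\ref{thm:main}, determines exactly for which $(M,K,H_v)$ the problem can be solved. We find the capacity of every network with $K=1$ and of every network with $H_v\ge M+K-1$. Together with the known case $M=1$, this list is complete: for each remaining triple, no algorithm can decide whether a given rational rate is achievable. The proof builds an arbitrary network of entropy constraints in front of a few atoms. The main obstacle is that a 1-2-1 network has no small edge capacities from which to build such constraints, because the code designer chooses the edge loads. We use the secrecy requirement itself to force the loads, and then to force chosen pairs of edges to carry the same information.

The closest related results concern wireline networks. With equal capacities and source-only randomness, the secrecy capacity is the min-cut minus $K$~\cite{caiyeung}. For unequal capacities, Cui, Ho and Kliewer~\cite{cui} proved NP-hardness when $K$ is part of the input. They also introduced the key cancellation scheme that we prove optimal for $K=1$. Secure network coding is as hard as general network coding problems if the wiretap sets can be prescribed~\cite{changrant}, or if relays generate independent keys~\cite{huang}. Neither feature is available here. In the routing problem of maximum robust flow, one edge failure is tractable~\cite{aneja}, and Matuschke~\cite{matuschke} showed that two are NP-hard. His reduction also uses the adversary to force pairs of edges to share traffic, but it has fixed capacities and no coding. Finally, undecidability in network coding was established by Li~\cite{li}. We reduce from the recognition of almost entropic vectors, which Yashfe~\cite{yashfe} proved undecidable.

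\noindent{\bf Paper organization.} Section~\ref{sec:model} gives the model and the results that we use. Section~\ref{sec:main} states our results, and Section~\ref{sec:proofs} proves them. Two auxiliary lemmas are proved in the appendices.

\noindent{\bf Notation.} We write $[n]=\{1,\dots,n\}$, $[x]^+=\max\{x,0\}$, and $T_A=(T_e:e\in A)$. The sets of edges entering and leaving a vertex $v$ are $\inn(v)$ and $\out(v)$. Commas inside an entropy denote unions.

\section{System Model and Known Results}\label{sec:model}
A network is a simple directed acyclic graph $G=(\V,\E)$ with a source $\sS$, from which every vertex is reachable, and a destination $\sD$ with no outgoing edges. The other vertices are \emph{relays}. A \emph{state} is a set of active edges with at most one edge entering and at most one edge leaving each relay, and with at most $M$ edges at each of $\sS$ and $\sD$. Each active edge carries one bit per network use.

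A code of length $n$ uses a fixed, public sequence of $n$ states. The source has unlimited private randomness. Each relay sends a deterministic function of what it has received, as is assumed in the converse of~\cite[Theorem~3]{agarwal}. Let $T_e$ be everything sent on edge $e$. A rate $R$ is achievable if, for every $\varepsilon>0$, some code of length $n\ge1/\varepsilon$ delivers with zero error a uniform message $W$ of entropy at least $n(R-\varepsilon)$, and
\begin{equation}\label{eq:sec}
I(W;T_{\Z})\le\varepsilon\quad\text{for all }\Z\subseteq\E,\ |\Z|\le K .
\end{equation}
The secrecy capacity $\Cs$ is the largest achievable rate. It is shown in~\cite{agarwal} that $\Cs=[1-K/H_e]^+$ if $M=1$, and that for $K\le H_e$,
\begin{equation}\label{eq:old}
\min\{M,H_v\}\Big(1-\frac{K}{H_v}\Big)\le\Cs\le\min\{M,H_e\}\Big(1-\frac{K}{H_e}\Big).
\end{equation}

\noindent{\bf Loads.} Let $\PP$ be the set of $x\in[0,1]^{\E}$ whose sum is at most $1$ over $\inn(v)$ and over $\out(v)$ for each relay $v$, and at most $M$ over $\out(\sS)$ and over $\inn(\sD)$. These are degree constraints in a bipartite graph, so $\PP$ is the convex hull of the states. Hence, if $x\in\PP$, a block code that sends at most $Lx_e$ bits on each edge $e$ fits in a frame of $L+O(1)$ network uses. Causality costs no rate: $B$ independent blocks can be pipelined in $B+|\V|$ frames, and this multiplies the leakage by at most $B$.

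\noindent{\bf Polymatroids.} A polymatroid is a monotone submodular set function $H$ with $H(\varnothing)=0$. We put $H(A|B)=H(A,B)-H(B)$ and say that $B$ \emph{determines} $A$ if $H(A|B)=0$. A polymatroid is \emph{almost entropic} if it is a limit of joint entropy functions of finitely valued random variables. Such polymatroids form a closed convex cone. We use the following two facts.

First, no algorithm decides whether a given integer-valued set function is almost entropic~\cite[Theorem~1]{yashfe}.

Second, an almost entropic polymatroid stays almost entropic when we add independent elements, elements that are copies of subsets, or \emph{hashes}. Hashes are the polymatroid form of random binning. Given subsets $F_y$ and rates $\rho_y\ge0$, they are new elements $y$ such that, for any set $A$ of old elements and any set $Y$ of new ones,
\begin{equation}\label{eq:hash}
H(A,Y)=\min_{B\subseteq Y}\Big\{H\Big(A,\bigcup_{y\in B}F_y\Big)+\sum_{y\in Y\setminus B}\rho_y\Big\}.
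\end{equation}
This is Mat\'u\v{s}'s convolution theorem~\cite[Theorem~2]{matus}, applied after adding copies of the $F_y$; see~\cite[Section~2]{matuscsirmaz}. The same operations turn arbitrary polymatroids into polymatroids. By~\eqref{eq:hash}, $F_y$ determines $y$ and $H(y)=\min\{\rho_y,H(F_y)\}$. Moreover, hashes of $F$ with total rate at least $H(F|A)$ determine $F$ together with $A$.

\section{Main Results}\label{sec:main}
We begin with one wiretap. For $e\in\E$, let $G_e$ be obtained from $G$ by moving the head of $e$ to $\sD$. Let $\Phi_e(x)$ be the value of a maximum $\sS$--$\sD$ flow in $G_e$ with edge capacities $x$.

\begin{theorem}\label{thm:one}
For $K=1$, every $M$ and every network,
\begin{equation}\label{eq:one}
\Cs=\max_{x\in\PP}\ \min_{e\in\E}\ \big(\Phi_e(x)-x_e\big).
\end{equation}
This capacity is achieved by linear codes with zero leakage.
\end{theorem}
\begin{IEEEproof}
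See Section~\ref{sec:one}.
\end{IEEEproof}
With one flow for each $e$, \eqref{eq:one} is a linear program with $O(|\E|^2)$ variables and constraints. The next theorem allows any $K$ in a sufficiently connected network.

\begin{theorem}\label{thm:conn}
Let $H_v\ge M+K-1$ with $K\ge1$. Let $\theta$ be the smallest number for which some $\sS$--$\sD$ flow of value $M$ sends at most $\theta$ through each edge and at most $1$ through each relay. Then $\Cs=M-K\theta$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:conn}.
\end{IEEEproof}

\begin{example}
The atomic network $\mathbf h=[2,1,1,1]$ of~\cite{milanian} consists of five edge-disjoint paths, two of which share a relay. For $M=3$ and $K=1$ its capacity was left open, and~\eqref{eq:old} gives $9/4\le\Cs\le12/5$. Here $\theta$ solves $\min\{1,2\theta\}+3\theta=3$. Thus $\theta=2/3$ and $\Cs=7/3$.
\end{example}

In all the remaining cases with $M\ge2$, the secrecy capacity encodes the entire almost entropic cone.

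\begin{theorem}\label{thm:embed}
Fix $M\ge2$, $K\ge2$ and $\nu\in[M+K-2]$. There is an algorithm that maps each nonzero integer-valued polymatroid $h$ to a network with $H_v=\nu$ and a rational number $R^\star$ such that $\Cs\le R^\star$, with equality if and only if $h$ is almost entropic.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:embed}.
\end{IEEEproof}

These three theorems yield the classification.

\begin{theorem}\label{thm:main}
Fix positive integers $M$, $K$ and $\nu$, and consider the networks of Section~\ref{sec:model} with $H_v=\nu$.
\begin{enumerate}
\item If $M=1$, $K=1$, or $\nu\ge M+K-1$, then $\Cs$ is rational and can be computed in polynomial time.
\item Otherwise, no algorithm decides, given a network and a rational number $R$, whether $\Cs\ge R$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part 1 follows from~\cite{agarwal} and Theorems~\ref{thm:one} and~\ref{thm:conn}, since $\theta$ is also the value of a linear program. The polymatroid axioms can be checked directly, so Part 2 follows from Theorem~\ref{thm:embed} and Yashfe's theorem.
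\end{IEEEproof}

The proofs use a description of $\Cs$ in the spirit of~\cite{changrant}.

\begin{definition}
A \emph{profile} is an almost entropic polymatroid $H$ on $\E$ such that $(H(e))_{e\in\E}\in\PP$ and $\inn(v)$ determines $\out(v)$ for each relay $v$. Its \emph{value} is $\min_{|\Z|\le K}H(\inn(\sD)|\Z)$.
\end{definition}

\begin{lemma}\label{lem:profile}
$\Cs$ is the maximum value of a profile.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:profile}.
\end{IEEEproof}

Allowing all polymatroids in this maximum gives an upper bound on $\Cs$, which we call the \emph{Shannon bound}. Call a code \emph{linear} if every transmission is a linear function of the message and a uniform key over a finite field.

\begin{corollary}\label{cor:lin}
For every triple in Part 2 of Theorem~\ref{thm:main}, there is a network on which the rates of linear codes are bounded away from $\Cs$. There is also a network on which the Shannon bound strictly exceeds $\Cs$.
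\end{corollary}
\begin{IEEEproof}
See Section~\ref{sec:lin}.
\end{IEEEproof}

\begin{remark}
Part 2 of Theorem~\ref{thm:main} concerns exact comparison with a threshold. It makes no claim about approximating $\Cs$. None of our theorems covers relays with private randomness.
\end{remark}

\section{Proof of Main Results}\label{sec:proofs}
We repeatedly use the following property of profiles, which follows by induction in topological order. If $C\subseteq\E$ meets every path that starts at $\sS$ and ends with the edge $e$, then $C$ determines $e$.

\subsection{Proof of Theorem~\ref{thm:one}}\label{sec:one}
\noindent{\bf Converse.} Take a profile and put $x_e=H(e)$. Fix $e$, and let $C$ be a minimum cut of $G_e$. Then $C$ determines both $e$ and $\inn(\sD)$, so
\[
H(\inn(\sD)|e)\le H(C)-H(e)\le\Phi_e(x)-x_e .
\]
Lemma~\ref{lem:profile} gives the upper bound in~\eqref{eq:one}.

\noindent{\bf Achievability.} The scheme is Strategy~1 of~\cite{cui}, with the loads optimized over $\PP$. Let $x$ be a rational optimizer with value $R$, and choose $L$ so that all $Lx_e$ are integers. Replace each $e$ by $Lx_e$ parallel channels over $\mathbb F_q$, where $q$ is a large power of two. The source sends distinct coordinates of a vector $\xi$ on its channels, and relays send linear combinations of their inputs. Let $V_e$ and $V_{\sD}$ be the spans of the linear forms in $\xi$ seen on $e$ and at $\sD$.

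For each $e$, routing along an integral maximum flow of $G_e$ makes
\[
\dim(V_{\sD}+V_e)\ge L\Phi_e(x).
\]
So a minor that certifies this inequality is a nonzero polynomial in the relay coefficients. For large $q$, one choice of coefficients makes all these minors nonzero, as in~\cite{koetter}. Since $\dim V_e\le Lx_e$, each $V_{\sD}\cap V_e$ then has codimension at least $LR$ in $V_{\sD}$.

For $q>|\E|$, a vector space is not a union of $|\E|$ proper subspaces. We can therefore pick, one at a time, $LR$ forms in $V_{\sD}$ that are linearly independent modulo every $V_e$. The source draws $\xi$ uniformly subject to these forms being equal to $W$. Then $\sD$ recovers $W$, and each edge is independent of $W$.

\subsection{Proof of Theorem~\ref{thm:conn}}\label{sec:conn}
\noindent{\bf Achievability.} We use a flow bound that is familiar from robust routing~\cite{aneja,bertsimas}. Since $H_v\ge M$, we have $\theta\le1$, so an optimal flow belongs to $\PP$. Decompose it into paths, and let each path carry an independent element whose entropy is its flow value. In this profile $H(\inn(\sD))=M$ and $H(\Z)\le K\theta$ whenever $|\Z|\le K$. Its value is at least $M-K\theta$.

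\noindent{\bf Converse.} By the max-flow min-cut theorem and the minimality of $\theta>0$, there are a set $A$ of relays and a nonempty set $B$ of edges that together meet all $\sS$--$\sD$ paths and satisfy $|A|+\theta|B|=M$. Thus $|A|\le M-1$. Since $|A|+|B|\ge H_v$, we get $|B|\ge K$.

Take any profile. Let $\mu$ be the joint entropy of $B$ and the edges leaving $A$. Then $\mu\le H(\out(\sS))\le M$ and $H(B)\ge\mu-|A|$. By Han's inequality (see~\cite[Lemma~1]{agarwal}), some $K$-subset $\Z$ of $B$ has $H(\Z)\ge KH(B)/|B|$. Hence
\begin{align*}
H(\inn(\sD)|\Z)&\le\mu-\frac{K}{|B|}(\mu-|A|)\\
&\le M-\frac{K}{|B|}(M-|A|)=M-K\theta,
\end{align*}
where the second inequality uses $K\le|B|$.

\subsection{Proof of Theorem~\ref{thm:embed}}\label{sec:embed}
We first express $h$ by unit capacities and equality constraints, adapting an idea of Chan and Grant~\cite{dualities}.

\begin{definition}
A \emph{circuit} is a finite sequence of \emph{wires} with a set $\mathcal T$ of \emph{tests}. The first $m\ge1$ wires are \emph{inputs}. Every other wire has a nonempty set of earlier wires as \emph{parents}. A test is a pair of distinct wires. A \emph{solution} is an almost entropic polymatroid $f$ on the wires such that:
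\begin{itemize}
\item $f(w)\le1$ for each wire $w$, and the inputs have joint entropy $m$;
\item each wire other than an input is determined by its parents;
\item $f(w)=f(w')=f(w,w')=1$ for each test $\{w,w'\}$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:circuit}
From a nonzero integer-valued polymatroid $h$ on $[n]$, one can compute a circuit and sets of wires $A_1,\dots,A_n$ with the following properties. Every solution $f$ satisfies $f(\bigcup_{i\in I}A_i)=h(I)$ for all $I\subseteq[n]$. If $h$ is almost entropic, then a solution exists.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:circuit}.
\end{IEEEproof}

Thus the circuit has a solution if and only if $h$ is almost entropic. We now construct a network in which $\Cs\le R^\star$, with equality if and only if the circuit has a solution. Put
\[
a=\min\{\nu,M-1\},\qquad j=\nu-a .
\]
Then $1\le a\le M-1$ and $0\le j\le K-1$. An integer $N$ is chosen below. \emph{Throughout this subsection, entropies and loads are multiplied by $N$.} A relay can therefore receive and send $N$ units.

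A \emph{line} is an edge with its own head relay and an assigned \emph{size}. A \emph{source line} has tail $\sS$. Any other line has its own tail relay and is \emph{fed} by a set of lines: the head of each of them is joined to this tail by an edge called a \emph{connector}. A \emph{receiver} $t$ is a relay that is fed in the same way by a set $\feed(t)$ of lines. It has an integer \emph{demand} $d(t)$. For a set $J$ of receivers, $\feed(J)$ is the union of these sets and $d(J)$ is the total demand. Sizes are only labels; every edge has the full capacity $N$.

\noindent{\bf 1) Core.} Make each wire a line of size $2$. The inputs are source lines, and each other wire is fed by its parents. Add $K$ further source lines of size $2$, called \emph{references}. Let $\U$ be the set of the $r=m+K$ inputs and references. Add a receiver $t_0$ fed by $\U$, with demand $2r-K$.

For each test $\tau=\{w,w'\}$, add:
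\begin{itemize}
\item two source lines $p_\tau,p'_\tau$ of size $2$, called \emph{pads};
\item a receiver $t_\tau$ fed by the two pads, with demand $2$;
\item a line $z_\tau$ fed by $w,p_\tau$ and a line $z'_\tau$ fed by $w',p'_\tau$, both of size $4$, called \emph{probes}.
\end{itemize}
These are the \emph{core} lines and receivers.

\noindent{\bf 2) Gauges.} For each pad or probe $F$, of size $\ell\in\{2,4\}$, add $K$ private source lines of size $\ell$. Add a receiver with demand $\ell+K$, fed by these $K$ lines and by $F$. We call it the \emph{gauge} of $F$.

\noindent{\bf 3) Ballast and fillers.} Add $b$ \emph{ballast} receivers. Each has demand $K+5$ and is fed by $K+1$ private source lines of size $5$. At this point the total size of the source lines exceeds the total demand by $K+(8K-10)|\mathcal T|+4Kb$. Define
\[
N=j+K+(8K-10)|\mathcal T|+4Kb,\qquad Q=aN+j .
\]
Add $b'$ \emph{filler} receivers, each with demand $1$ and one private source line of size $1$, where
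\[
b'=Q-\big(2m+K+(4K+14)|\mathcal T|+(K+5)b\big).
\]
Since $4K>K+5$, we have $b'>K+\nu$ for large $b$. The total demand is now $Q$, and the total size of the source lines is $Q+N-j=(a+1)N$.

\noindent{\bf 4) Delivery.} Add $a$ relays called \emph{atoms}, and $j$ relays $g_1,\dots,g_j$ called \emph{gates}. Add $Q$ edge-disjoint \emph{delivery paths} to $\sD$, of which $d(t)$ start at each receiver $t$. Of these, $j$ are \emph{side paths}, and the $i$th one stops only at $g_i$ on its way to $\sD$. The other $aN$ are \emph{main paths}, and $N$ of them stop at each atom. Among the paths through the first atom, $N-1$ form the \emph{lane}: they first stop at $g_1,\dots,g_j$, in this order. Each path has a private relay between any two consecutive stops, counting its endpoints as stops. We let the side paths, and one main path outside the lane for each atom, start at fillers.

\noindent{\bf 5) Hubs.} This step applies only if $M>a+1$, in which case $j=0$. Add $a+1$ relays called \emph{hubs}. Give each source line its own tail relay in place of $\sS$; we still call it a source line. For each source line and each hub, add a path from $\sS$ through a private relay and the hub to this tail.

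With or without hubs, every profile satisfies
\begin{equation}\label{eq:budget}
\sum_{\text{source lines }e}H(e)\le(a+1)N .
\end{equation}
The atoms and gates meet every $\sS$--$\sD$ path. The $a+j$ delivery paths singled out in Step 4 extend to vertex-disjoint $\sS$--$\sD$ paths, through distinct hubs if there are hubs. Hence $H_v=\nu$.

Define the \emph{nominal load} of a line, and of each connector leaving its head, to be the size of the line. On delivery paths it is $1$. On a path added in Step 5 it is the size of the corresponding line divided by $a+1$. The nominal load is $N$ on either side of each atom, gate and hub. It is $(a+1)N\le MN$ at $\sS$ and $Q\le MN$ at $\sD$. On each edge and at each other relay, it is bounded independently of $b$. We fix $b$ so large that $b'>K+\nu$, $N>K$, and the nominal loads are feasible. Finally, let
\[
R^\star=(Q-K)/N .
\]

\noindent{\bf Converse.} Take a profile of value at least $Q-K$. We show that its value is exactly $Q-K$ and that it yields a solution. We use the following \emph{averaging fact}. If the $k$ largest of $n$ numbers with sum $\sigma$ are deleted, where $1\le k<n$, then the rest sum to at most $(1-k/n)\sigma$, with equality only if all $n$ numbers are equal.

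\emph{(i) The delivery paths have unit load.} For $i\in[j+1]$, let $\Y_i$ contain one edge of each delivery path, namely the edge entering its first stop among $g_i,\dots,g_j$, the atoms and $\sD$. Each $\Y_i$ determines $\inn(\sD)$. Let $\sigma_i$ be the sum of the entropies of its main edges. Tapping its $j$ side edges and its $K-j\ge1$ main edges of largest entropy shows that the value is at most
\[
\Big(1-\frac{K-j}{aN}\Big)\sigma_i=(Q-K)\frac{\sigma_i}{aN}.
\]
So $\sigma_i\ge aN$ for all $i$. The main edges of $\Y_{j+1}$ enter the atoms, so $\sigma_{j+1}\le aN$. The value is therefore $Q-K$, and by the averaging fact each main edge of $\Y_{j+1}$ has entropy $1$. In particular, $\Cs\le R^\star$.

The main edges outside the lane are the same in all $\Y_i$. Thus, for $i\le j$, the entropies of the lane edges entering $g_i$ sum to at least $N-1$, and the side edge entering $g_i$ has entropy at most $1$. If $j\ge1$, we count the edges entering $g_1$ together and obtain
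\[
\sum_{e\in\Y_1}H(e)\le N+(j-1)+(aN-N+1)=Q .
\]
For $j=0$, the bound $\sum_{e\in\Y_1}H(e)\le Q$ was shown above. Tapping the $K$ edges of largest entropy in $\Y_1$ now shows that every edge of $\Y_1$ has entropy $1$.

For a set $J$ of receivers, $\feed(J)$ determines the $d(J)$ edges of $\Y_1$ on the paths that start in $J$. Hence $Q-K\le H(\feed(J)|\Z)+Q-d(J)$, that is,
\begin{equation}\label{eq:hall}
H(\feed(J)|\Z)\ge d(J)-K\quad\text{whenever }|\Z|\le K .
\end{equation}

\emph{(ii) The source lines are tight.} Apply~\eqref{eq:hall} to a gauge, tapping $K$ of the $K+1$ lines that feed it. The remaining line has entropy at least $\ell$. So every pad, probe and private gauge line has entropy at least its size.

The other source lines fall into groups: $\U$, the lines of a single ballast receiver, and the lines of all the fillers. Each group has $n>K$ lines of a common size $s$, and it equals $\feed(J)$ for a set $J$ with $d(J)=(n-K)s+K$. Tap its $K$ lines of largest entropy. By~\eqref{eq:hall} and the averaging fact, its entropies sum to at least $ns$, with equality only if each is $s$.

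These lower bounds on the source lines add up to $(a+1)N$, so by~\eqref{eq:budget} all of them are equalities. In particular, each pad and each line of $\U$ has entropy $2$.

For $u\in\U$, choose a $K$-subset $\Z$ of $\U\setminus\{u\}$. Then~\eqref{eq:hall} gives $H(\U|\Z)\ge2(r-K)$. The chain rule, with $u$ taken last, gives $H(u|\U\setminus\{u\})\ge2$. The lines of $\U$ are therefore independent, and $H(\U)=2r$.

\emph{(iii) The wires are small.} Let $\Z$ consist of a wire $w$ and $K-1$ references. The inputs determine $w$, so $w$ is independent of the references. By~\eqref{eq:hall},
\[
2r-2K\le H(\U|\Z)=2r-H(w)-2(K-1).
\]
Hence $H(w)\le2$.

\emph{(iv) The tests are passed.} Let $\tau=\{w,w'\}$. We have $4\le H(z_\tau)\le H(w,p_\tau)\le H(w)+2\le4$. So $H(w)=2$, and $z_\tau$ determines $w$ and $p_\tau$. The same holds for $z'_\tau$, $w'$ and $p'_\tau$. Let $\Z$ consist of both probes and a set $\mathcal R$ of $K-2$ references. Then
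\begin{align*}
2r-2K+2&\overset{\rm(a)}{\le}H(\U,p_\tau,p'_\tau|\Z)\\
&\overset{\rm(b)}{\le}H(\U|w,w',\mathcal R)\\
&\overset{\rm(c)}{=}2r-H(w,w')-2(K-2).
\end{align*}
Here (a) is~\eqref{eq:hall} with $J=\{t_0,t_\tau\}$, (b) holds because the probes determine both wires and both pads, and (c) uses the independence of $\U$. Thus $H(w,w')=2$, and the restriction of $H/2$ to the wires is a solution.

\noindent{\bf Achievability.} Given a solution $f$, put $2f$ on the wires. Let all other source lines be independent of the wires and of each other, with entropies equal to their sizes. Let each probe be a copy of the pair that feeds it, and let each connector be a copy of its line. Each receiver $t$ forms $d(t)$ hashes of $\feed(t)$ of rate $1$, and one of them is copied along each of its delivery paths. If there are hubs, the $a+1$ paths to a source line of size $s$ carry hashes of that line of rate $s/(a+1)$. No entropy exceeds its nominal load, so this is a profile.

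We claim that, for every set $J$ of receivers and every set $\Z$ of at most $K$ \emph{lines},
\begin{equation}\label{eq:def}
\Delta(J,\Z):=d(J)-H(\feed(J)|\Z)\le|\Z| .
\end{equation}
Given the claim,~\eqref{eq:hash} yields
\[
H(\inn(\sD)|\Z)=Q-\max_J\Delta(J,\Z)\ge Q-|\Z| .
\]
Every edge is either determined by a single line, or lies on a delivery path and has entropy at most $1$. So any $K$ edges leave conditional entropy at least $Q-K$, and Lemma~\ref{lem:profile} gives $\Cs\ge R^\star$. It remains to prove~\eqref{eq:def}.

\emph{(i) Core lines and receivers.} Suppose that $J$ consists of core receivers and $\Z$ of $k\le K$ core lines. The core splits into independent \emph{blocks}: $\U$, which determines the wires, and the pair of pads of each test. Each block feeds one core receiver.

Replace each probe in $\Z$ by its wire and its pad, and let $u$ be the number of tests with both pads revealed. Each such test uses two lines of $\Z$, so $2u\le k$. These two lines together reveal at most $2$ units of $\U$, because $H(w,w')=2$. Each other line reveals at most $2$ units of $\U$. Hence $t_0$ contributes at most $2(k-u)-K$ to $\Delta$. A receiver $t_\tau$ contributes $2$ if both its pads are revealed, and at most $0$ otherwise. The contributions add by independence, so
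\begin{align}
\Delta(J,\Z)&\le[2(k-u)-K]^++2u\nonumber\\
&=\max\{2k-K,2u\}\le k.\label{eq:core}
\end{align}
If $k=1$, then $u=0$, and $K\ge2$ gives the stronger bound $\Delta(J,\Z)\le0$.

\emph{(ii) The general case.} Let $J_0$ and $\Z_0$ be the core parts of $J$ and $\Z$. Consider any other receiver in $J$, and suppose that $k$ of its private lines are in $\Z$. Its other private lines are independent of all remaining lines. Its demand minus their entropy equals $k$ for a filler, and $5k-4K\le k$ for a ballast receiver. For a gauge it equals $\ell+K-(K-k)\ell=k+\eta$, where
\[
\eta=(K-k)-(K-k-1)\ell\ \begin{cases}\le0,&k\le K-2,\\=1,&k=K-1,\\=\ell,&k=K.\end{cases}
\]
Call a gauge in $J$ \emph{heavy} if $k\ge K-1$, and let $\bar\eta$ be the sum of $\eta$ over the heavy gauges. Let $\mathcal F$ be the set of pads and probes whose gauges are in $J$, and put
\[
\Delta_0=d(J_0)-H(\feed(J_0),\mathcal F|\Z_0)\le\Delta(J_0,\Z_0).
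\]
Then $\Delta(J,\Z)\le|\Z|-|\Z_0|+\bar\eta+\Delta_0$, so it suffices to show that $\bar\eta+\Delta_0\le|\Z_0|$. If no gauge is heavy, this follows from~\eqref{eq:core}. Otherwise $|\Z_0|\le1$, and there are two cases.

\emph{Case 1: $|\Z_0|=1$.} One gauge has $k=K-1$, and all others have $k=0\le K-2$. So $\bar\eta=1$, and $\Delta_0\le0$ by the stronger bound in (i).

\emph{Case 2: $\Z_0=\varnothing$.} Choose a heavy gauge, belonging to a line $F$ of size $\ell$. Either it has $k=K$ and is the only heavy gauge, or there are at most two heavy gauges and each has $\eta=1$. In both cases $\bar\eta\le\ell$. The line $F$ consists of $\ell/2$ parts of entropy $2$, which lie in distinct blocks. Each block has entropy at least $2$ more than the demand of its receiver: the excess is $K$ for $\U$ and $2$ for a pair of pads. So each of these $\ell/2$ blocks contributes at least $2$ to $H(\feed(J_0),F)-d(J_0)$, whether or not its receiver is in $J_0$. The other blocks contribute at least $0$. Hence $\Delta_0\le-\ell$.

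This proves~\eqref{eq:def}, and with it Theorem~\ref{thm:embed}.

\begin{remark}
The proofs of Lemma~\ref{lem:profile} and Theorem~\ref{thm:one} also apply to wireline networks with rational capacities and deterministic relays, where $\PP$ is a box. Take $M=2$ and $\nu=1$ above, and use the nominal loads as fixed capacities. Every profile of this wireline network is a profile of the 1-2-1 network, and the profile that we constructed fits both. Hence the wireline secrecy capacity is a linear program for $K=1$, while comparing it with a threshold is undecidable for each $K\ge2$, even with capacities in $\{1,2,4,5\}$.
\end{remark}

\subsection{Proof of Corollary~\ref{cor:lin}}\label{sec:lin}
The almost entropic cone on four elements is convex and full-dimensional, and it contains points that violate Ingleton's inequality~\cite{matuscsirmaz}. It therefore contains an integer point $h$ that violates it. The network built from $h$ has $\Cs=R^\star$. Suppose that linear codes approached this rate. The limit profile in the converse part of Appendix~\ref{app:profile} would then have value $R^\star$, and it would satisfy Ingleton's inequality for any four sets of edges. By Section~\ref{sec:embed} and Lemma~\ref{lem:circuit}, so would $h$, which is a contradiction.

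Next, let $h$ be an integer polymatroid that is not almost entropic~\cite{zhangyeung}. Its network has $\Cs<R^\star$. The achievability constructions in Appendix~\ref{app:circuit} and Section~\ref{sec:embed} only add independent elements, copies and hashes, so they apply to any polymatroid. Hence the Shannon bound is at least $R^\star$.

\appendices
\section{Proof of Lemma~\ref{lem:profile}}\label{app:profile}
Profiles satisfy $H(\E)\le M$. They form a compact set, so the maximum exists.

\noindent{\bf Converse.} For any code of length $n$, the function $A\mapsto H(T_A)/n$ is a profile. Decodability and~\eqref{eq:sec} give
\[
H(W)\le H(W|T_{\Z})+\varepsilon\le H(T_{\inn(\sD)}|T_{\Z})+\varepsilon .
\]
If $R$ is achievable, any limit point of these profiles as $\varepsilon\to0$ has value at least $R$.

\noindent{\bf Achievability.} Let $g$ be a profile of value $R>0$, and fix a small $\delta>0$. Choose a rational joint distribution whose entropy function is within $\delta$ of $g$. Let $L$ be a large multiple of its denominators. Let $(X_e)_{e\in\E}$ be uniform over the tuples of length-$L$ sequences that have this joint type. By permutation symmetry, each $X_A$ is uniform on its type class. For large $L$, the logarithm of the size of this class is within $2\delta L$ of $Lg(A)$.

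\emph{1) Transmission.} By the same symmetry, each value of $X_{\inn(v)}$ at a relay $v$ is compatible with equally many values of $X_{\out(v)}$, and hence with at most $2^{4\delta L}$. Let $\Lambda$ list, for every relay, the index of the true value among the compatible ones. The source draws the whole tuple and computes $\Lambda$. Each edge $e$ carries $\Lambda$ and the index of $X_e$ in its type class. Every relay can then compute its outputs from its inputs. Edge $e$ carries at most $L(g(e)+O(\delta))$ bits, so a frame of $L(1+O(\delta))$ network uses suffices.

\emph{2) Extraction.} Put $Y=X_{\inn(\sD)}$, and let $O_{\Z}=(X_{\Z},\Lambda)$, which includes the adversary's view. The optimal probability of guessing $Y$ from $O_{\Z}$ is at most the number of values of $O_{\Z}$ divided by the number of values of $(X_{\Z},Y)$. For $|\Z|\le K$, this is at most $2^{-L(R-c\delta)}$, where $c$ depends only on $G$.

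Let $k=\lfloor L(R-(c+1)\delta)\rfloor$. By the leftover hash lemma~\cite[Lemma~2.4]{dodis}, a random map $\phi$ to $k$ bits makes the expected total variation distance between the law of $(\phi(Y),O_{\Z})$ and $\mathrm{Unif}\times P_{O_{\Z}}$ at most $2^{-\delta L/2}$. Fix a $\phi$ for which these distances sum over $\Z$ to at most $\gamma=2^{|\E|-\delta L/2}$.

\emph{3) Encoding and decoding.} For a $k$-bit word $w$, let $\beta(w)$ be the sum over $\Z$ of the distances between $P_{O_{\Z}|\phi(Y)=w}$ and $P_{O_{\Z}}$. Count each distance as $1$ if $w$ has probability zero. By the triangle inequality, the uniform average of $\beta$ is at most $2\gamma$. So at least half of the words have $\beta(w)\le4\gamma$, and for large $L$ all of these have positive probability. Use them as the messages. To send $w$, the source draws the tuple conditioned on $\phi(Y)=w$. The destination decodes without error by computing $\phi(Y)$.

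\emph{4) Security.} For every message, the law of $O_{\Z}$ is within $4\gamma$ of a fixed law on $2^{O(L)}$ points. By continuity of entropy, the leakage is $O(\gamma L+\gamma\log(1/\gamma))$, which tends to zero as $L\to\infty$. Pipelining the blocks and letting $\delta\to0$ shows that $R$ is achievable.

\section{Proof of Lemma~\ref{lem:circuit}}\label{app:circuit}
Take a set $\Omega$ of $m=h([n])$ inputs. For each $i$, let $A_i$ consist of $h(i)$ new wires with parents $\Omega$, and write $A(I)=\bigcup_{i\in I}A_i$. For each nonempty $I\subseteq[n]$, add:
\begin{itemize}
\item a set $B_I$ of $h(I)$ wires with parents $A(I)$ and, for each $w\in A(I)$, a new wire with parents $B_I$ that is tested against $w$;
\item a set $C_I$ of $m-h(I)$ wires with parents $\Omega$ and, for each $w\in\Omega$, a new wire with parents $A(I)\cup C_I$ that is tested against $w$.
\end{itemize}
The polymatroid axioms ensure that every parent set used here is nonempty.

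In a solution $f$, the two wires of a test determine each other. So $B_I$ determines $A(I)$, which gives $f(A(I))\le h(I)$. Likewise, $A(I)\cup C_I$ determines $\Omega$, which gives $m\le f(A(I))+m-h(I)$. Hence $f(A(I))=h(I)$.

Now let $h$ be almost entropic. Extend it by hashes of rate $1$: hashes of $[n]$ for the wires of $\Omega$ and $C_I$, hashes of $\{i\}$ for those of $A_i$, and hashes of $I$ for those of $B_I$. Each has entropy $1$. By~\eqref{eq:hash}, the sets $\Omega$, $A_i$ and $B_I$ determine and are determined by $[n]$, $\{i\}$ and $I$, respectively, and $I\cup C_I$ determines $[n]$. Let each remaining wire be a copy of the wire against which it is tested. The restriction of this extension to the wires is a solution.

\end{document}
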